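\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Saddle Escape in Deep Nonlinear Networks\\ at Every Information Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A smooth deep network whose first $r\geq3$ layers start at scale $\varepsilon$ is known to stay on its first plateau for a time of order $\varepsilon^{-(r-2)}$, provided that the target is linearly correlated with the input and the initial overlap is positive. We extend this law to targets of arbitrary information exponent. The plateau is governed by an integer $D$, computed from the Taylor coefficients of the activation and the moments $\E[y\otimes x^{\otimes j}]$. Its length has order one for $D=1$, order $\log(1/\varepsilon)$ for $D=2$, and order $\varepsilon^{-(D-2)}$ for $D\geq3$. For a generic activation and a first nonzero moment of degree $k$, we have $D=k+r-1$. The lower bound holds at every width and from every initialization. The upper bound holds for Gaussian initialization with probability tending to one as the width grows, with no overlap condition. The law includes the range $k\geq r+2$, where the target is absent from the leading term of the loss. There a width condition is necessary: for nondegenerate inputs, the exponent at any fixed width is at least $2k-O(1)$, against $k+r-3$ for wide networks.
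\end{abstract}

\section{Introduction}

A network trained from small weights spends its early life near the zero predictor. It can leave only by amplifying some correlation between the target and the functions it represents at that scale. For a smooth activation these functions are nearly linear, so the first correlation available is $\E[yx]$. Many standard targets have none. Parities and higher Hermite polynomials are examples, as is any target whose best linear fit has been subtracted. This raises the question we study: \emph{How long does the first plateau last when the target becomes visible only at higher order?}

When the linear correlation is present, much is known. Deep linear networks leave the origin after a logarithmic delay at depth two and a polynomial delay at greater depth \citep{Saxe2014,Jacot2021}; see \citet{Gusev2026} and \citet{Watanabe2026} for recent analyses of this phase. The work closest to ours is that of \citet{RawalDeWeese2026}. They treat smooth nonlinear networks with scalar output whose first $r$ layers start at scale $\varepsilon$, and prove that the escape time has order $1$, $\log(1/\varepsilon)$ or $\varepsilon^{-(r-2)}$ according as $r=1$, $r=2$ or $r\geq3$. Their theorem needs $\E[yx]\neq0$, $\sigma'(0)>0$, and a positive initial overlap between the network and the target.

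Targets without linear correlation have mostly been studied in shallow models. The information exponent of \citet{BenArous2021} and the leap of \citet{Abbe2023} describe how training time grows with the input dimension. \citet{Berthier2023} use singular perturbation theory to describe how a two-layer network acquires Hermite components one after another. For vanishing initialization, \citet{Kunin2025} predict the time at which a neuron activates from the leading Taylor order of its correlation with the residual, holding the residual fixed.

The small-initialization analyses above, like those of homogeneous networks \citep{KumarHaupt2025,Bantzis2025}, rest on one approximation. The decrease of the squared loss is $\E[yf]-\frac12\E[f^2]$, and the second term is treated as negligible. For a smooth activation and a high-order target this can be false. If the first nonzero moment of the target has degree $k$, the two terms have sizes $\varepsilon^{k+r-1}$ and $\varepsilon^{2r}$. Once $k\geq r+2$, the leading term of the loss does not involve the target at all. We call this regime \emph{screened}. To escape, the network must cancel its own low-degree output and then grow inside a thin neighborhood of the set where that output vanishes. This set is singular, and the loss has several widely separated scales across it.

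We handle screening with tools developed for Thom's gradient conjecture \citep{KMP2000}. They show that an upper bound on the decrease of the loss can take the place of homogeneity, with no regularity assumption on the singular set. In the simplest case, where $\sigma'(0)$ and $\sigma^{(k)}(0)$ are nonzero, the resulting law for wide Gaussian networks is
\begin{equation*}
	\tau_\vartheta=\begin{cases}
		\Theta\left(\Gamma^{-1}\right), & k+r=2,\\
		\Theta\left(\Gamma^{-1}\log(1/\varepsilon)\right), & k+r=3,\\
		\Theta\left(\Gamma^{-1}\varepsilon^{-(k+r-3)}\right), & k+r\geq4,
	\end{cases}
	\qquad \Gamma=\left\|\E\left[y\otimes x^{\otimes k}\right]\right\|.
\end{equation*}
Each missing moment of the target thus costs as much as one more small layer. For a general activation, $k+r-1$ is replaced by the value of a small combinatorial problem, which we call the \emph{effective depth}. The theorem allows vector outputs, finite samples, and any set of small layers that contains the first. In the unscreened regime it holds at every width under a positive-overlap condition, and it identifies the constant in the power law. Its case $k=1$ gives the law of \citet{RawalDeWeese2026}.

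We also show that screening makes the exponent depend on the width. For inputs with a density, a network of width one needs time at least of order $\varepsilon^{-(2k-4)}$. This is longer than the law above exactly when $k\geq r+2$. A similar bound holds at every fixed width.

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:one-sided} proves an exit-time theorem for general gradient flows. Section~\ref{sec:depth} defines the effective depth and proves the escape law. Section~\ref{sec:narrow} treats narrow networks, and Section~\ref{sec:discussion} records what remains open.

\section{Setup}\label{sec:setup}

The network has $L\geq2$ layers,
\begin{equation*}
	f(x;W)=W_L\sigma\left(W_{L-1}\cdots\sigma(W_1x)\right),\qquad W_\ell\in\R^{N_\ell\times N_{\ell-1}},
\end{equation*}
with $N_0=d$, $N_1=\cdots=N_{L-1}=N$ and $N_L=m$. Its pre-activations are $z_1=W_1x$ and $z_{\ell+1}=W_{\ell+1}\sigma(z_\ell)$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean (Frobenius) norm and inner product on vectors, matrices, tensors and tuples of these. We write $[L]\doteq\{1,\ldots,L\}$. Training is gradient flow $\dot W=-\nabla\mathcal L(W)$ on $\mathcal L(W)\doteq\frac12\E\|f(x;W)-y\|^2$.

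\begin{assumption}\label{ass:model}
	The activation and the data satisfy the following.
	\begin{enumerate}[label=\alph*.]
		\item $\sigma$ is $C^1$ with bounded derivative, is $C^\infty$ near the origin, and has $\sigma(0)=0$.
		\item $\E\|y\|^2<\infty$, and $x$ has finite moments of every order.
	\end{enumerate}
\end{assumption}

This assumption is in force throughout. No teacher model, centering or covariance condition is imposed, so $\E$ may be the average over a finite training set. By dominated convergence $\mathcal L$ is $C^1$. Solutions of the flow therefore exist, and they are global because $\int\|\dot W\|^2dt\leq\mathcal L(W(0))$. Our statements apply to every solution.

Fix a set $S\subseteq[L]$ of small layers with $1\in S$, and put $r\doteq|S|$. The prefix initialization is $S=[r]$. Given matrices $\bar W=(\bar W_1,\ldots,\bar W_L)$, we start from
\begin{equation*}
	W_\ell(0)=\varepsilon\bar W_\ell\quad(\ell\in S),\qquad W_\ell(0)=\bar W_\ell\quad(\ell\notin S).
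\end{equation*}
Let $W^*$ be this point at $\varepsilon=0$, so that $f(\cdot;W^*)=0$. We work with the displacement $w\doteq W-W^*$. Then $w(0)=\varepsilon\bar\omega$, where $\bar\omega$ has blocks $\bar W_\ell$ for $\ell\in S$ and zero blocks elsewhere. The flow is $\dot w=\nabla F(w)$, with
\begin{equation}\label{eq:F}
	F(w)\doteq\mathcal L(W^*)-\mathcal L(W^*+w)=\E\langle y,f\rangle-\tfrac12\E\|f\|^2 .
\end{equation}
For a threshold $\vartheta>0$, define the escape time and the rate function
\begin{equation*}
	\tau_\vartheta\doteq\inf\{t\geq0:\|w(t)\|\geq\vartheta\},\qquad
	\Psi_D(\varepsilon)\doteq\begin{cases}
		\vartheta, & D=1,\\
		\log(1/\varepsilon), & D=2,\\
		\varepsilon^{-(D-2)}, & D\geq3.
	\end{cases}
\end{equation*}
In all statements the network, the data and $\bar W$ are fixed first. Then $\vartheta$ is taken small, and finally $\varepsilon$.

\section{One-Sided Order}\label{sec:one-sided}

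If $F$ were homogeneous of degree $D$, Euler's identity would give $\|w\|\,\|\nabla F\|\geq DF$. A positive ratio $F/\|w\|^D$ could then only increase along the flow, and the escape time would follow by integration. Under screening, $F$ has large negative terms of lower degree, and it is not close to any homogeneous function on the set where it is positive. We show that the conclusion survives all the same.

In this section $F$ is any $C^1$ function on a Euclidean space with $F(0)=0$. For an integer $D\geq1$, we say that $F$ has \emph{one-sided order $D$ with constant $\Lambda>0$} if there is a polynomial $P$ such that, near the origin,
\begin{equation}\label{eq:one-sided}
	F(w)\leq\Lambda\|w\|^D,\qquad F-P=O\left(\|w\|^{D+1}\right),\qquad \nabla F-\nabla P=O\left(\|w\|^{D}\right).
\end{equation}
No lower bound on $F$ is assumed.

\begin{theorem}\label{thm:exit}
	Let $F$ have one-sided order $D$ with constant $\Lambda$, and let $\dot w=\nabla F(w)$.
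	\begin{enumerate}[label=\alph*.]
		\item For every small $\vartheta$ and all sufficiently small $\rho$, each solution with $\|w(0)\|\leq\rho$ has $\tau_\vartheta\geq c_D\Lambda^{-1}\Psi_D(\rho)$. Here $c_D>0$ depends only on $D$.
		\item For every $\kappa>0$ there is $\vartheta_0>0$ with the following property. If $0<\rho<\vartheta\leq\vartheta_0$, $\|w(0)\|\leq\rho$ and $F(w(0))\geq\kappa\rho^D$, then $F(w)\geq2^{-D}\kappa\|w\|^D$ on $[0,\tau_\vartheta]$, and
		\begin{equation*}
			\tau_\vartheta\leq\frac{16}{\kappa}\int_\rho^{\Lambda\vartheta/\kappa}u^{1-D}\,du .
		\end{equation*}
	\end{enumerate}
\end{theorem}

We use four standard facts from semialgebraic geometry \citep{BCR1998,vdDries1998}.
\begin{enumerate}[label=(S\arabic*)]
	\item If a semialgebraic set accumulates at the origin, there is a real-analytic curve $\gamma$ with $\gamma(0)=0$ such that $\gamma(s)$ is nonzero and lies in the set for small $s>0$.
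	\item A semialgebraic function $\mu$ with $\mu(\rho)\to0$ as $\rho\downarrow0$ satisfies $|\mu(\rho)|\leq\rho^\delta$ for some $\delta\in(0,1]$ and all small $\rho$.
	\item A semialgebraic family of nonempty sets has a semialgebraic selection.
	\item In a semialgebraic family of real functions on intervals, each function is $C^1$ and monotone on the pieces left after deleting finitely many points. The number of pieces is bounded over the family.
\end{enumerate}

The next lemma adapts known arguments, and we prove it in the form we need. Part~a is the Bochnak--{\L}ojasiewicz inequality with its constant identified, in the manner of the characteristic exponents of \citet[Section~4]{KMP2000}. Part~b is a curve selection argument of the kind used by \citet{Milnor1968}. Part~c is the length argument of \citet{DAcuntoKurdyka2006}, applied to approximate gradient curves.

\begin{lemma}\label{lem:tame}
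	Let $P$ be a polynomial with $P(0)=0$.
	\begin{enumerate}[label=\alph*.]
		\item If $P\leq C\|w\|^D$ near the origin, there is $\delta\in(0,1]$ such that $\|w\|\,\|\nabla P\|\geq(D-\|w\|^\delta)P$ near the origin.
		\item For every $\eta>0$, all sufficiently small $w$ with $P(w)<0$ satisfy $\langle w,\nabla P\rangle\leq\eta\|w\|\,\|\nabla P\|$.
		\item There is $C_P$ such that, for every $\rho>0$, a $C^1$ curve in the ball $\|w\|\leq\rho$ along which $\frac{d}{dt}P(w)\geq\frac12\|\nabla P\|\,\|\dot w\|>0$ has length at most $C_P\rho$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	For part~a, let $\mu(\rho)$ be the supremum of the positive part of $D-\|w\|\,\|\nabla P\|/P$ over $\{\|w\|=\rho,\ P>0\}$, with $\mu(\rho)=0$ if this set is empty. The function $\mu$ is semialgebraic, so by (S2) it suffices to prove $\mu(\rho)\to0$. If this fails, the set $\{P>0,\ \|w\|\,\|\nabla P\|<(D-\eta)P\}$ accumulates at the origin for some $\eta>0$. Take a curve in it as in (S1), and write $\gamma(s)=vs^i+\cdots$ and $P(\gamma(s))=cs^j+\cdots$ with $v\neq0$ and $c>0$. The upper bound on $P$ forces $j\geq iD$. Hence
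	\begin{equation*}
		\frac{\|\gamma\|\,\|\nabla P(\gamma)\|}{P(\gamma)}\geq\frac{\|\gamma\|}{\|\gamma'\|}\,\frac{(P\circ\gamma)'}{P\circ\gamma}\longrightarrow\frac ji\geq D,
	\end{equation*}
	which is a contradiction.

	If part~b fails, (S1) gives a curve along which $P<0$ and $\langle\gamma,\nabla P\rangle>\eta\|\gamma\|\,\|\nabla P\|$. The unit vectors $\gamma/\|\gamma\|$ and $\gamma'/\|\gamma'\|$ have the same limit as $s\downarrow0$. So $(P\circ\gamma)'>0$ for small $s>0$, and $P(\gamma(s))>P(0)=0$, again a contradiction.

	For part~c, let $p$ range over the interval of values of $P$ on the ball. By (S3), choose a point $\gamma_\rho(p)$ minimizing $\|\nabla P\|$ on $\{\|w\|\leq\rho,\ P=p\}$, semialgebraically in $(\rho,p)$. Call the minimum $\mu_\rho(p)$. Each coordinate of $\gamma_\rho$ lies in $[-\rho,\rho]$, so (S4) gives $\int\|\gamma_\rho'\|\,dp\leq C\rho$ with $C$ independent of $\rho$. Differentiating $P(\gamma_\rho(p))=p$ gives $1\leq\mu_\rho\|\gamma_\rho'\|$ for all but finitely many $p$. The length of the given curve is therefore at most
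	\begin{equation*}
		2\int\frac{\frac{d}{dt}P(w)}{\|\nabla P(w)\|}\,dt\leq2\int\frac{dp}{\mu_\rho(p)}\leq2C\rho .\qedhere
	\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exit}]
	Write $R\doteq\|w\|$, and take $\vartheta$ small enough that \eqref{eq:one-sided} holds for $R\leq\vartheta$.

	For part~a we may assume $\tau_\vartheta<\infty$. Let $t_i$ be the first time at which $R=2^i\rho$. The initial value of $F$ may be far below $-\rho^D$, and we first show that this surplus cannot carry the trajectory outward:
	\begin{equation}\label{eq:no-overshoot}
		F(w(t_1))>-\Lambda\rho^D .
	\end{equation}
	Suppose not. Since $F$ is nondecreasing along the flow, $F\leq-\Lambda\rho^D$ on $[0,t_1]$, and so $P\leq-\Lambda\rho^D/2$ there for small $\rho$. Lemma~\ref{lem:tame}a, applied to $-P$ with exponent one, gives $\|\nabla P\|\geq|P|/(2R)\geq\Lambda\rho^{D-1}/8$. Fix $0<\eta<\min(1/3,1/(6C_P))$. By \eqref{eq:one-sided}, $\|\dot w-\nabla P\|\leq\eta\|\nabla P\|$ on $[0,t_1]$ once $\rho$ is small. Together with Lemma~\ref{lem:tame}b, this gives
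	\begin{equation*}
		\frac{d}{dt}P(w)\geq\tfrac12\|\nabla P\|\,\|\dot w\|>0,\qquad \dot R\leq2\eta\|\nabla P\|\leq3\eta\|\dot w\| .
	\end{equation*}
	Lemma~\ref{lem:tame}c now yields $\rho\leq R(t_1)-R(0)\leq6\eta C_P\rho<\rho$. This proves \eqref{eq:no-overshoot}.

	For $i\geq1$ with $2^{i+1}\rho\leq\vartheta$, Cauchy--Schwarz and $\frac{d}{dt}F(w)=\|\dot w\|^2$ give
	\begin{equation*}
		(2^i\rho)^2\leq(t_{i+1}-t_i)\left[F(w(t_{i+1}))-F(w(t_i))\right]\leq(t_{i+1}-t_i)\,2\Lambda(2^{i+1}\rho)^D .
	\end{equation*}
	Thus $t_{i+1}-t_i\geq2^{-D-1}\Lambda^{-1}(2^i\rho)^{2-D}$, and summing over $i$ proves part~a.

	For part~b, the hypotheses force $\kappa\leq\Lambda$. Put $u\doteq(F(w)/\kappa)^{1/D}$. This is nondecreasing, $u(0)\geq\rho\geq R(0)$, and $u\leq\Lambda\vartheta/\kappa$ up to time $\tau_\vartheta$. Also $R>0$, because $F>0$. Consider the maximal initial part of $[0,\tau_\vartheta]$ on which $R\leq2u$. There $R^{D+1}\leq2^D\kappa^{-1}RF$, so the errors in \eqref{eq:one-sided} can be absorbed into Lemma~\ref{lem:tame}a. For small $\vartheta_0$ we obtain
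	\begin{equation}\label{eq:euler}
		R\,\|\nabla F\|\geq\frac{DF}{1+C_1R^\delta}\geq\frac{DF}{2},
	\end{equation}
	with $C_1$ depending only on $F$ and $\kappa$. Since $\dot u/u=\|\nabla F\|^2/(DF)$ and $\dot R\leq\|\nabla F\|$, the first inequality gives $\dot R/R\leq(1+C_1R^\delta)\dot u/u$. Hence
	\begin{equation*}
		\frac{d}{dt}\log\frac Ru\leq C_1(2u)^\delta\,\frac{\dot u}{u},\qquad\text{so}\qquad \log\frac Ru\leq\frac{C_1}{\delta}\left(\frac{2\Lambda\vartheta_0}{\kappa}\right)^\delta .
	\end{equation*}
	Choose $\vartheta_0$ so that the last quantity is less than $\log2$. Then $R<2u$ persists until $\tau_\vartheta$, which is the claimed lower bound on $F$. Finally, \eqref{eq:euler} gives $\dot u\geq uDF/(4R^2)\geq\kappa u^{D-1}/16$, and integrating bounds $\tau_\vartheta$.
\end{proof}

\section{Effective Depth}\label{sec:depth}

Theorem~\ref{thm:exit} leaves two tasks. We must find a one-sided order for the function \eqref{eq:F}. We must also show that the flow reaches a point where $F$ is positive and of size $\varepsilon^D$ while $\|w\|$ is still $O(\varepsilon)$.

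\subsection{Branching Cost}

Define the Taylor coefficients of the activation, their support, and the moments of the target:
\begin{equation*}
	a_i\doteq\frac{\sigma^{(i)}(0)}{i!},\qquad A\doteq\{i\geq1:a_i\neq0\},\qquad T_j\doteq\E\left[y\otimes x^{\otimes j}\right]\quad(j\geq1).
\end{equation*}
When the network is expanded in powers of $x$, each factor from layer $\ell+1$ is fed by $i$ factors from layer $\ell$, for some $i\in A$. Accordingly, call positive integers $(p_1,\ldots,p_L)$ a \emph{profile} if $p_L=1$ and, for each $\ell<L$, $p_\ell$ is a sum of exactly $p_{\ell+1}$ elements of $A$, repetitions allowed. A term with this profile has degree $p_1$ in $x$ and degree $p_\ell$ in $W_\ell$. The cost of producing degree $j$ is
\begin{equation*}
	e(j)\doteq\min\Big\{\sum_{\ell\in S}p_\ell:\ (p_1,\ldots,p_L)\text{ is a profile with }p_1=j\Big\}\geq j+r-1,
\end{equation*}
where $\min\emptyset=\infty$. The \emph{effective depth} and the \emph{signal} are
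\begin{equation}\label{eq:D}
	D\doteq\min\{e(j):T_j\neq0\},\qquad \Gamma\doteq\Big(\sum_{j:\,e(j)=D}\|T_j\|^2\Big)^{1/2}.
\end{equation}
The output itself has size $\varepsilon^{e_0}$, where $e_0\doteq\min_je(j)$. If $a_1\neq0$, then $e_0=r$. We call the problem \emph{screened} if $D>2e_0$ and \emph{unscreened} otherwise.

\subsection{Escape Law}

A single neuron shows what is at stake. Let $f=b\,\sigma(vx)$ with $a_1a_k\neq0$, let $x$ be a standard Gaussian, and let $y$ be the Hermite polynomial of degree $k$. The leading parts of the two terms in \eqref{eq:F} are
\begin{equation*}
	a_kT_k\,bv^k-\tfrac12a_1^2\,b^2v^2 .
\end{equation*}
The first has degree $D=k+1$. For $k\geq4$, however, the maximum over $b$ is only of order $v^{2k-2}$, so the neuron cannot use the signal at its nominal strength. Several neurons can do better if their linear outputs cancel while their degree-$k$ outputs do not. Our theorem says that gradient flow on a wide network finds such a cancellation and maintains it until escape.

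In the unscreened case we will see that
\begin{equation}\label{eq:Phi}
	\Phi(\omega)\doteq\lim_{\varepsilon\downarrow0}\frac{F(\varepsilon\omega)}{\Gamma\varepsilon^D}
\end{equation}
exists and is a homogeneous polynomial of degree $D$.

\begin{theorem}[Effective-depth escape law]\label{thm:main}
	Suppose $D<\infty$. Consider the bounds
	\begin{equation}\label{eq:law}
		\frac c\Gamma\Psi_D(\varepsilon)\leq\tau_\vartheta\leq\frac C\Gamma\Psi_D(\varepsilon),\qquad
		c\,\Gamma\vartheta^D\leq\mathcal L(W^*)-\mathcal L(W(\tau_\vartheta))\leq C\,\Gamma\vartheta^D,
	\end{equation}
	required for every small $\vartheta$ and all $\varepsilon<\varepsilon_0(\vartheta)$, with $c,C>0$ independent of $\vartheta$ and $\varepsilon$.
	\begin{enumerate}[label=\alph*.]
		\item The lower bound on $\tau_\vartheta$ holds at every width and for every $\bar W$.
		\item Fix $\sigma,L,S,d,m$ and $D$. Let the entries of $\bar W$ be independent, those of $\bar W_\ell$ having law $\mathcal N(0,1/N_{\ell-1})$. With probability tending to one as $N\to\infty$, all of \eqref{eq:law} holds simultaneously for every data distribution of effective depth $D$.
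		\item Suppose the problem is unscreened, and let the width be arbitrary. Then \eqref{eq:law} holds whenever $\Phi(\bar\omega)>0$. If $D\geq3$, then for every $\bar W$ and every small $\vartheta$,
		\begin{equation*}
			\lim_{\varepsilon\downarrow0}\Gamma\varepsilon^{D-2}\tau_\vartheta=s_\infty,
		\end{equation*}
		where $s_\infty\in(0,\infty]$ is the maximal existence time of $\omega'=\nabla\Phi(\omega)$ with $\omega(0)=\bar\omega$.
	\end{enumerate}
	In parts a and b, the constants $c$ and $C$ depend on the architecture, $\sigma$, $S$, $\bar W$ and $D$, but not otherwise on the data.
\end{theorem}

The loss is monotone along the flow. So the second half of \eqref{eq:law} shows that the same dependence on $\varepsilon$ governs the time at which the loss first falls a small fixed amount below its plateau value.

\subsection{Exponent and Signal Scale}

Let $k$ be the least $j\geq1$ with $T_j\neq0$. For Gaussian inputs and a centered target, this is the degree of the first nonzero Hermite component, that is, the information exponent.

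\begin{corollary}\label{cor:examples}
	The quantities in Theorem~\ref{thm:main} take the following values.
	\begin{enumerate}[label=\alph*.]
		\item If $a_1a_k\neq0$, then $D=k+r-1$ and $\Gamma=\|T_k\|$. The problem is screened exactly when $k\geq r+2$.
		\item For $\tanh$, the same holds with $k$ replaced by the least odd $j$ such that $T_j\neq0$.
		\item For GELU or SiLU, part a applies if $k$ is even or equal to one. If $k\geq3$ is odd and $L\geq3$, then $D=k+r$ when $2\in S$, and $D=k+r-1$ when $2\notin S$.
	\end{enumerate}
\end{corollary}
\begin{proof}
	In part~a, the profile $(k,1,\ldots,1)$ attains the bound $e(k)\geq k+r-1$, and every higher degree costs more. For $\tanh$, $A$ is the set of odd numbers, so $e(j)=j+r-1$ for odd $j$ and $e(j)=\infty$ for even $j$. For GELU and SiLU, $A=\{1,2,4,6,\ldots\}$. An odd $k\geq3$ is not in $A$, so every profile with $p_1=k$ has $p_2\geq2$. The cheapest is $(k,2,1,\ldots,1)$, which is a profile because $k=1+(k-1)$. Every higher degree costs at least $k+r$.
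\end{proof}

For example, take the parity of five uniform signs and a wide three-layer $\tanh$ network with all layers small. Then $D=7$, the problem is screened, and the plateau has length $\Theta(\varepsilon^{-5})$. Part~c of the corollary shows that the exponent can depend on the activation and on which layers are small.

To compare with \citet{RawalDeWeese2026}, take $m=1$, $S=[r]$, $a_1>0$ and $k=1$. Then $D=r$, $\Gamma=\|\E[yx]\|$, and the problem is unscreened, with
\begin{equation*}
	\Phi(\bar\omega)=a_1^{L-1}\bar W_L\cdots\bar W_1\E[yx]/\Gamma .
\end{equation*}
For fixed $\bar W$, their overlap assumption is the condition $\Phi(\bar\omega)>0$. They measure escape by $X\doteq(\|W_r\cdots W_1\E[yx]\|/\Gamma)^{1/r}$. We have $X\leq\|w\|$, and Lemma~\ref{lem:truncation} below with $n=1$ gives $F\leq C'X^r+O(\|w\|^{r+1})$. By \eqref{eq:law}, $X(\tau_\vartheta)\geq c'\vartheta$ for small $\vartheta$. The first time at which $X=\vartheta$ therefore lies between $\tau_\vartheta$ and $\tau_{\vartheta/c'}$. So Theorem~\ref{thm:main}c recovers their escape law, and supplies its constant for $r\geq3$. Our proof uses only $D-r+2$ continuous derivatives of $\sigma$ near zero and $2(D-r+2)$ moments of $x$. For $D=r$ these follow from their hypotheses.

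\subsection{Proof of Theorem~\ref{thm:main}}

We first replace the network by its Taylor polynomial in $x$ and extract the leading power of $\varepsilon$ from each coefficient. The rescaled loss becomes a quadratic function of these coefficients, with curvatures that may diverge at different rates. We then bound the distance the flow travels before $F$ becomes positive, uniformly in those curvatures. Last, we check that a wide Gaussian network has room to travel this distance.

Let $f_j(x;W)$ be the term of degree $j$ in the Taylor expansion of $f$ at $x=0$. Its coefficients are polynomials in $W$. Put $f_{\leq n}\doteq f_1+\cdots+f_n$, and let $P_n(w)$ be the polynomial obtained from \eqref{eq:F} by replacing $f$ with $f_{\leq n}$.

\begin{lemma}\label{lem:truncation}
	For every $n\geq1$, we have $F-P_n=O(\|w\|^{n+r})$ and $\nabla F-\nabla P_n=O(\|w\|^{n+r-1})$.
\end{lemma}
\begin{proof}
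	Let $R\doteq\|w\|\leq1$. Write $\sigma(u)=u\psi(u)$, where $\psi(u)\doteq\int_0^1\sigma'(tu)\,dt$. Both $\sigma'$ and $\psi$ are bounded, and both are $C^n$ near zero. The derivative of $f$ with respect to $W_\ell$ in a unit direction $E$ is $\Xi(z_1)x$, where
	\begin{equation*}
		\Xi(z_1)\doteq W_L\Delta_{L-1}\cdots W_{\ell+1}\Delta_\ell\,E\,\tilde\Delta_{\ell-1}W_{\ell-1}\cdots\tilde\Delta_1W_1 .
	\end{equation*}
	Here $\Delta_i\doteq\operatorname{diag}\sigma'(z_i)$ and $\tilde\Delta_i\doteq\operatorname{diag}\psi(z_i)$ are regarded as functions of $z_1$. At least $r-1$ of the displayed weight matrices have norm at most $R$. So $\Xi$ is $O(R^{r-1})$ everywhere, and its derivatives up to order $n$ are $O(R^{r-1})$ on a fixed ball about $z_1=0$. It follows that $\Xi$ differs from its Taylor polynomial of degree $n-1$ by at most $CR^{r-1}\|z_1\|^n$. Inside the ball this is Taylor's theorem, and outside it the function and the polynomial each satisfy the bound. Since $\|z_1\|\leq R\|x\|$, and derivatives in $x$ and $W$ commute near $x=0$,
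	\begin{equation*}
		\|\nabla_W(f-f_{\leq n})\|\leq CR^{n+r-1}\|x\|^{n+1},\qquad \|f-f_{\leq n}\|\leq CR^{n+r}\|x\|^{n+1}.
	\end{equation*}
	The second bound comes from integrating the first along the segment from $W^*$. Now
	\begin{equation*}
		\nabla F-\nabla P_n=\E\left[\nabla_W(f-f_{\leq n})^\top(y-f)\right]-\E\left[(\nabla_Wf_{\leq n})^\top(f-f_{\leq n})\right],
	\end{equation*}
	while $\|f\|\leq C\|x\|$ and $\|\nabla_Wf_{\leq n}\|\leq C(1+\|x\|^n)$. Cauchy--Schwarz gives the gradient estimate, and one more integration gives the estimate on values.
\end{proof}

For the rest of this section, $n\doteq D-r+1$. Every $j$ with $e(j)\leq D$ then satisfies $j\leq n$. We compute the cost layer by layer. Set $e_1(1)\doteq1$, set $e_1(j)\doteq\infty$ for $j>1$, and let
\begin{equation}\label{eq:cost}
	e_{\ell+1}(j)\doteq\mathbf 1_{\{\ell+1\in S\}}+\min\left\{e_\ell(j_1)+\cdots+e_\ell(j_i):\ i\in A,\ j_1+\cdots+j_i=j\right\},
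\end{equation}
where $j_1,\ldots,j_i$ are positive. Unrolled, $e_L(j)$ is a minimum over trees with a root at level $L$ and $j$ leaves at level one, in which every vertex above level one has a number of children belonging to $A$. The quantity minimized is the number of vertices on levels in $S$. The level sizes of these trees are exactly the profiles with $p_1=j$, so $e_L(j)=e(j)$.

Let $\mathcal H_j$ be the space of homogeneous polynomials of degree $j$ in $x$, identified with symmetric tensors. Let $V_\ell$ be the orthogonal sum of the $\mathcal H_j$ with $1\leq j\leq n$ and $e_\ell(j)<\infty$. Define a polynomial map $\phi_\ell:V_\ell\to V_{\ell+1}$ by
\begin{equation*}
	\phi_\ell(\zeta)_j\doteq\sum a_i\,\zeta_{j_1}\cdots\zeta_{j_i},
\end{equation*}
summing over the ordered tuples that attain the minimum in \eqref{eq:cost}. We use these maps as the activations of a network whose neurons take values in $V_\ell$. Given $\omega=(\omega_1,\ldots,\omega_L)$, put $U_\ell\doteq\omega_\ell$ for $\ell\in S$ and $U_\ell\doteq\bar W_\ell$ otherwise. In orthonormal coordinates, with one row per neuron, set
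\begin{equation}\label{eq:leading}
	H_0\doteq I_d,\qquad Z_\ell\doteq U_\ell H_{\ell-1},\qquad H_\ell\doteq\phi_\ell(Z_\ell)\ \text{row by row},\qquad G(\omega)\doteq Z_L .
\end{equation}
Thus $G$ takes values in $V\doteq V_L^m$. The dimension $M\doteq\dim V$ does not depend on the width.

The next lemma expresses the rescaled objective $F_\varepsilon(\omega)\doteq F(\varepsilon\omega)/(\Gamma\varepsilon^D)$ through $G$. In the variables
\begin{equation}\label{eq:rescale}
	\omega=w/\varepsilon,\qquad s=\Gamma\varepsilon^{D-2}t,
\end{equation}
the flow is $\omega'=\nabla F_\varepsilon(\omega)$ with $\omega(0)=\bar\omega$.

\begin{lemma}\label{lem:normal-form}
	There are a map $G^\varepsilon(\omega)\in V$, polynomial in $(\varepsilon,\omega)$ with $G^0=G$, a unit vector $\hat T\in V$, and positive semidefinite operators $Q_\varepsilon$ on $V$ such that
	\begin{equation}\label{eq:normal-form}
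		F_\varepsilon=\langle\hat T,G^\varepsilon\rangle-\tfrac12\langle G^\varepsilon,Q_\varepsilon G^\varepsilon\rangle+O(\varepsilon),\qquad Q_\varepsilon\hat T=O(\varepsilon).
	\end{equation}
	The first error is measured in $C^1$ on bounded sets. Moreover, $F$ has one-sided order $D$ with constant $\Lambda\doteq\Gamma(1+\max_{\|\omega\|=1}\|G(\omega)\|)$. In the unscreened case, \eqref{eq:Phi} converges in $C^1$ on bounded sets to a homogeneous polynomial of degree $D$.
\end{lemma}
\begin{proof}
	Let $z_{\ell,j}$ be the term of degree $j$ in $x$ of $z_\ell$. With $\odot$ denoting the entrywise product,
	\begin{equation*}
		z_{\ell+1,j}=W_{\ell+1}\sum_{i\in A}\ \sum_{j_1+\cdots+j_i=j}a_i\,z_{\ell,j_1}\odot\cdots\odot z_{\ell,j_i}.
	\end{equation*}
	At $W=W^*+\varepsilon\omega$ we have $W_\ell=\varepsilon U_\ell$ for $\ell\in S$, and $W_\ell=U_\ell+\varepsilon\omega_\ell$ otherwise. By induction on $\ell$, $z_{\ell,j}$ vanishes if $e_\ell(j)=\infty$. For the other $j\leq n$, it is $\varepsilon^{e_\ell(j)}$ times a polynomial in $(\varepsilon,\omega)$ whose value at $\varepsilon=0$ is the degree-$j$ block of $Z_\ell$. At $\ell=L$ this defines $G^\varepsilon$, through $f_j=\varepsilon^{e(j)}G_j^\varepsilon$.

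	Let $\hat T$ have blocks $T_j/\Gamma$ where $e(j)=D$ and zero blocks elsewhere. Define $Q_\varepsilon$ by
	\begin{equation*}
		\langle g,Q_\varepsilon\tilde g\rangle\doteq\Gamma^{-1}\sum_{i,j}\varepsilon^{e(i)+e(j)-D}\,\E\langle g_i(x),\tilde g_j(x)\rangle .
	\end{equation*}
	This is a Gram form, hence positive semidefinite. Taking $\tilde g=\hat T$ leaves only the powers $\varepsilon^{e(i)}$, so $Q_\varepsilon\hat T=O(\varepsilon)$. In $\E\langle y,f_{\leq n}\rangle=\sum_j\varepsilon^{e(j)}\langle T_j,G_j^\varepsilon\rangle$, the terms with $e(j)<D$ vanish by \eqref{eq:D}, and those with $e(j)>D$ are $O(\varepsilon^{D+1})$. Lemma~\ref{lem:truncation}, with $n+r=D+1$, now gives \eqref{eq:normal-form}.

	Dropping the quadratic term and taking $\|\omega\|=1$ gives $F(w)\leq\Lambda\|w\|^D$ for small $w$. The other two conditions in \eqref{eq:one-sided} hold with $P=P_n$. If $D\leq2e_0$, no negative power occurs in $Q_\varepsilon$, so $F_\varepsilon$ converges to a polynomial. It is homogeneous by the form of the limit \eqref{eq:Phi}.
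\end{proof}

Under screening, the eigenvalues of $Q_\varepsilon$ can spread over several powers of $\varepsilon$. We therefore need a bound on path length that does not involve a condition number. Such bounds are known for gradient flow on a quadratic function \citep{Gupta2021}. Here the quadratic is composed with a nonlinear map, and we proceed one eigenvalue at a time. Write $G'$ for the Jacobian of $G$.

\begin{lemma}\label{lem:entry}
	Suppose that $\beta,\lambda>0$ and $K\geq1$ satisfy
	\begin{gather}
		\lambda\|\xi\|\leq\|G'(\omega)^\top\xi\|\leq K\lambda\|\xi\|\qquad\text{for all }\xi\in V\text{ and }\|\omega-\bar\omega\|\leq\beta,\label{eq:jacobian}\\
		\lambda\beta\geq(41K)^{M+1}\left(3+\|G(\bar\omega)\|\right).\label{eq:room}
	\end{gather}
	Then, for all small $\varepsilon$, the rescaled flow reaches $F_\varepsilon\geq1$ by time $3\beta/\lambda$ without leaving the ball $\|\omega-\bar\omega\|\leq\beta$.
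\end{lemma}
\begin{proof}
	Write $Q\doteq Q_\varepsilon$ and
	\begin{equation*}
		g\doteq G^\varepsilon(\omega),\qquad \mathcal E\doteq\tfrac12\langle g,Qg\rangle,\qquad \mathcal D\doteq1-F_\varepsilon,\qquad b\doteq2+\|g\| .
	\end{equation*}
	For small $\varepsilon$ the following hold on the ball. The map $G^\varepsilon$ satisfies \eqref{eq:jacobian} with bounds $\lambda/2$ and $2K\lambda$. By \eqref{eq:normal-form}, $|\mathcal D-\mathcal E|\leq b$ and
	\begin{equation*}
		\|\hat T-Qg\|^2=1+\|Qg\|^2-2\langle Q\hat T,g\rangle\geq\tfrac14\left(1+\|Qg\|\right)^2 .
	\end{equation*}
	Since $\nabla F_\varepsilon=((G^\varepsilon)')^\top(\hat T-Qg)+O(\varepsilon)$, it follows that
	\begin{equation}\label{eq:speed}
		\|\nabla F_\varepsilon\|\geq\frac\lambda5\left(1+\|Qg\|\right).
	\end{equation}
	Let $s_*$ be the first time at which $\mathcal D\leq0$ or the flow meets the boundary of the ball. It is finite, because $\mathcal D'=-\|\nabla F_\varepsilon\|^2\leq-\lambda^2/25$. We bound the length of the path on $[0,s_*]$ using $\|\omega'\|=-\mathcal D'/\|\nabla F_\varepsilon\|$.

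	Let $s^\circ$ be the first time at which $\mathcal D\leq2b$, capped at $s_*$. Before $s^\circ$ we have $\mathcal E\geq\mathcal D/2>0$. Let $q_1\geq\cdots\geq q_M$ be the eigenvalues of $Q$, and put $q_{M+1}\doteq0$. For $0\leq i\leq M$, let $s_i$ be the first time at which $\mathcal E\leq q_{i+1}\|g\|^2$, capped at $s^\circ$. Then
	\begin{equation*}
		0=s_0\leq s_1\leq\cdots\leq s_M=s^\circ\leq s_* .
	\end{equation*}
	Consider a nonempty interval $[s_{i-1},s_i)$. At its left endpoint, $0<\mathcal D\leq2\mathcal E\leq2q_i\|g\|^2$. Throughout the interval, expanding $g$ in an eigenbasis of $Q$ gives
	\begin{equation*}
		\|Qg\|^2\geq q_i\left(2\mathcal E-q_{i+1}\|g\|^2\right)\geq q_i\mathcal E\geq q_i\mathcal D/2 .
	\end{equation*}
	By \eqref{eq:speed}, the length traveled on this interval is at most
	\begin{equation*}
		\frac5\lambda\int_0^{2q_i\|g(s_{i-1})\|^2}\frac{d\mathcal D}{\sqrt{q_i\mathcal D/2}}=\frac{20}{\lambda}\|g(s_{i-1})\| .
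	\end{equation*}
	If $s^\circ<s_*$, the length traveled on $[s^\circ,s_*]$ is at most $5\mathcal D(s^\circ)/\lambda\leq10b(s^\circ)/\lambda$.

	So each of the $M+1$ intervals contributes length at most $20b/\lambda$, with $b$ evaluated at its left endpoint. Since $G^\varepsilon$ is $2K\lambda$-Lipschitz on the ball, $b$ grows by a factor of at most $1+40K$ across each interval. Also $b(0)\leq3+\|G(\bar\omega)\|$. By \eqref{eq:room}, the total length is at most
	\begin{equation*}
		\frac{20\,b(0)}{\lambda}\sum_{i=0}^M(1+40K)^i\leq\frac{(41K)^{M+1}b(0)}{2\lambda}\leq\frac\beta2 .
	\end{equation*}
	The boundary is therefore not reached, and $\mathcal D(s_*)\leq0$. The speed is at least $\lambda/5$, so $s_*\leq3\beta/\lambda$.
\end{proof}

Conditions \eqref{eq:jacobian} and \eqref{eq:room} involve the data only through $n$. To verify them for Gaussian weights, we need the outputs of each $\phi_\ell$ to satisfy no linear relation.

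\begin{lemma}\label{lem:span}
	For every nonzero $\eta\in V_{\ell+1}$, the function $\zeta\mapsto\langle\eta,\phi_\ell(\zeta)\rangle$ is a nonzero polynomial without constant term.
\end{lemma}
\begin{proof}
	Clearly $\phi_\ell(0)=0$. Take $\zeta_j=t_j\langle v,x\rangle^j$ with $v\in\R^d$ and $t_j\in\R$. Then $\phi_\ell(\zeta)_j=\pi_j(t)\langle v,x\rangle^j$, where $\pi_j(t)\doteq\sum a_it_{j_1}\cdots t_{j_i}$. Every monomial of degree $i$ in this nonempty sum has as its coefficient a positive multiple of $a_i\neq0$. So no $\pi_j$ is the zero polynomial, and we may fix $t$ at which all of them are nonzero. Then $\langle\eta,\phi_\ell(\zeta)\rangle=\sum_j\pi_j(t)\eta_j(v)$. The summands have distinct degrees in $v$, so the sum vanishes identically only if $\eta=0$.
\end{proof}

The next lemma is a tangent-kernel estimate \citep{JacotGabrielHongler2018} for the auxiliary network \eqref{eq:leading}. Its proof uses Gaussian conditioning as in \citet{Yang2020} and a perturbation argument as in \citet{LiuZhuBelkin2020}. It is applied only until $F_\varepsilon$ reaches one. The later growth of the weights, by a factor of order $1/\varepsilon$, is controlled by Theorem~\ref{thm:exit}.

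\begin{lemma}\label{lem:gaussian}
	For the initialization in Theorem~\ref{thm:main}b, with probability tending to one as $N\to\infty$, there are $\beta,\lambda,K$ satisfying \eqref{eq:jacobian} and \eqref{eq:room}.
\end{lemma}
\begin{proof}
	In this proof constants do not depend on $N$, the notation $\tilde O$ hides a fixed power of $\log N$, and each bound holds with probability tending to one. The index $\alpha$ labels rows. For $\xi\in V$, define the backward pass
	\begin{equation*}
		B_L\doteq\xi,\qquad Y_\ell\doteq U_{\ell+1}^\top B_{\ell+1},\qquad B_{\ell,\alpha}\doteq\phi_\ell'(Z_{\ell,\alpha})^\top Y_{\ell,\alpha}\qquad(1\leq\ell<L).
	\end{equation*}
	By the chain rule,
	\begin{equation}\label{eq:kernel}
		\|G'(\omega)^\top\xi\|^2=\sum_{\ell\in S}\|B_\ell H_{\ell-1}^\top\|^2 .
	\end{equation}

	\emph{The forward pass at $\bar\omega$.} Here $U=\bar W$. Given $H_{\ell-1}$, the rows of $Z_\ell$ are independent centered Gaussians with covariance $H_{\ell-1}^\top H_{\ell-1}/N_{\ell-1}$. Gaussian moments are continuous in the covariance. So, starting from $\Sigma_1\doteq I_d/d$, induction and Chebyshev's inequality give the limits in probability
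	\begin{align*}
		\frac1NH_\ell^\top H_\ell&\to\Sigma_{\ell+1}\doteq\E\left[\phi_\ell(\zeta)\phi_\ell(\zeta)^\top\right],\\
		\frac1N\sum_\alpha\phi_\ell'(Z_{\ell,\alpha})\phi_\ell'(Z_{\ell,\alpha})^\top&\to\Omega_\ell\doteq\E\left[\phi_\ell'(\zeta)\phi_\ell'(\zeta)^\top\right],
	\end{align*}
	for $1\leq\ell<L$, where $\zeta\sim\mathcal N(0,\Sigma_\ell)$. If $\Sigma_\ell\succ0$, then $\zeta$ has full support, and Lemma~\ref{lem:span} gives $\Sigma_{\ell+1}\succ0$ and $\Omega_\ell\succ0$. Hence all these matrices are positive definite. Gaussian tail bounds and the standard bound on the norm of a Gaussian matrix also give
	\begin{equation*}
		\max_{\ell,\alpha}\|Z_{\ell,\alpha}\|\leq\log N,\qquad \|G(\bar\omega)\|\leq\sqrt{\log N},\qquad \max_{\ell\geq2}\|\bar W_\ell\|_{\operatorname{op}}\leq3 .
	\end{equation*}

	\emph{The backward pass at $\bar\omega$.} Fix a unit $\xi$ and $\ell<L$. Let $\Pi$ be the orthogonal projection of $\R^N$ onto the column space of $H_\ell$, which has bounded dimension. Given $\bar W_1,\ldots,\bar W_{L-1}$, the matrix $Y_\ell$ is the image of $\bar W_L$ under a linear map of norm $\tilde O(1)$. Each entry of $Y_\ell$, and each coordinate of $\Pi Y_\ell$ in an orthonormal basis, is thus conditionally a centered Gaussian of variance $\tilde O(1/N)$. Therefore
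	\begin{equation}\label{eq:delocalized}
		\max_\alpha\|Y_{\ell,\alpha}\|=\tilde O(N^{-1/2}),\qquad \|\Pi Y_\ell\|=\tilde O(N^{-1/2}).
	\end{equation}
	The same norm bounds give $\|B_{\ell+1}\|=\tilde O(1)$.

	Let $\mathcal F$ be generated by $\bar W_{\ell+1}\Pi$ and the layers other than $\ell+1$. Since $Z_{\ell+1}=\bar W_{\ell+1}\Pi H_\ell$, the matrices $Z_\ell$, $\Pi$ and $B_{\ell+1}$ are $\mathcal F$-measurable. Take an independent copy $\tilde W$ of $\bar W_{\ell+1}$. Then $\hat W\doteq\bar W_{\ell+1}(I-\Pi)+\tilde W\Pi$ has the law of $\bar W_{\ell+1}$ and is independent of $\mathcal F$. Given $\mathcal F$, the rows of $\hat Y\doteq\hat W^\top B_{\ell+1}$ are independent with law $\mathcal N(0,B_{\ell+1}^\top B_{\ell+1}/N)$. In particular, $\|\Pi\hat Y\|^2$ has conditional mean $\tilde O(1/N)$. Since $Y_\ell-\hat Y=\Pi Y_\ell-\Pi\hat Y$, we get $\|Y_\ell-\hat Y\|=\tilde O(N^{-1/2})$.

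	The sum $\sum_\alpha\|\phi_\ell'(Z_{\ell,\alpha})^\top\hat Y_\alpha\|^2$ has conditional mean $\operatorname{tr}(B_{\ell+1}(\Omega_\ell+o(1))B_{\ell+1}^\top)$ and conditional variance $\tilde O(1/N)$. Replacing $\hat Y$ by $Y_\ell$ changes it by $\tilde O(N^{-1/2})$. By downward induction on $\ell$, each $\|B_\ell\|$ is bounded and
	\begin{equation*}
		\|B_\ell\|^2-\operatorname{tr}\left(B_{\ell+1}\Omega_\ell B_{\ell+1}^\top\right)\to0\quad\text{in probability}.
	\end{equation*}
	The left side is a quadratic form in $\xi$ on a space of fixed dimension, so by polarization the convergence is uniform over unit $\xi$. By linearity, \eqref{eq:delocalized} is uniform as well. As $\Omega_\ell\succ0$, we conclude that $c\leq\|B_\ell\|\leq C$ for all $\ell$ and all unit $\xi$.

	\emph{Stability.} Put $\nu\doteq1$ if $S=\{1\}$ and $\nu\doteq\sqrt N$ otherwise, and let $\beta\doteq\nu^{-1}\log N$. Bars will denote values at $\bar\omega$. If $\|\omega-\bar\omega\|\leq\beta$, then in either case $\|U_1-\bar W_1\|\leq\log N$ and $\|U_\ell-\bar W_\ell\|\leq N^{-1/2}\log N$ for $\ell\geq2$. The maps $\phi_\ell$ and $\phi_\ell'$ are polynomial, so on rows of size $\tilde O(1)$ their values and Lipschitz constants are $\tilde O(1)$. The identity
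	\begin{equation*}
		Z_\ell-\bar Z_\ell=(U_\ell-\bar W_\ell)\bar H_{\ell-1}+U_\ell(H_{\ell-1}-\bar H_{\ell-1})
	\end{equation*}
	then gives $\|Z_\ell-\bar Z_\ell\|=\tilde O(1)$ and $\|H_\ell-\bar H_\ell\|=\tilde O(1)$ by upward induction. For unit $\xi$ we have
	\begin{align*}
		\|Y_\ell-\bar Y_\ell\|&\leq\|U_{\ell+1}-\bar W_{\ell+1}\|\,\|\bar B_{\ell+1}\|+4\|B_{\ell+1}-\bar B_{\ell+1}\|,\\
		\|B_\ell-\bar B_\ell\|&\leq\tilde O(1)\left(\|Y_\ell-\bar Y_\ell\|+\|Z_\ell-\bar Z_\ell\|\max_\alpha\|\bar Y_{\ell,\alpha}\|\right).
	\end{align*}
	With \eqref{eq:delocalized}, downward induction gives $\|B_\ell-\bar B_\ell\|=\tilde O(N^{-1/2})$.

	Hence, throughout the ball, $\|B_\ell\|$ and the eigenvalues of $H_{\ell-1}^\top H_{\ell-1}/N_{\ell-1}$ lie between positive constants. By \eqref{eq:kernel}, condition \eqref{eq:jacobian} holds with $\lambda=c\nu$ and a constant $K$. Finally $\lambda\beta=c\log N$, while the right side of \eqref{eq:room} is $O(\sqrt{\log N})$.
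\end{proof}

We can now assemble the escape law.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
	By Lemma~\ref{lem:normal-form}, $F$ has one-sided order $D$, and $\Lambda/\Gamma$ depends on the data only through $D$. Theorem~\ref{thm:exit}a with $\rho=\varepsilon(1+\|\bar\omega\|)$ proves part~a. The bound $F\leq\Lambda\|w\|^D$ gives the last inequality in \eqref{eq:law} whenever $\tau_\vartheta<\infty$.

	For part~b, work on the event of Lemma~\ref{lem:gaussian}, which is the same for all data of effective depth $D$. Put $\beta_1\doteq\|\bar\omega\|+\beta$. By Lemma~\ref{lem:entry} and \eqref{eq:rescale}, there is a time $t_0\leq3\beta\lambda^{-1}\Gamma^{-1}\varepsilon^{2-D}$ such that $\|w\|\leq\beta_1\varepsilon$ on $[0,t_0]$ and $F(w(t_0))\geq\Gamma\varepsilon^D$. Apply Theorem~\ref{thm:exit}b from time $t_0$, with $\rho=\beta_1\varepsilon$ and $\kappa=\Gamma\beta_1^{-D}$. It gives $F(w(\tau_\vartheta))\geq(2\beta_1)^{-D}\Gamma\vartheta^D$ and
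	\begin{equation*}
		\Gamma\tau_\vartheta\leq\frac{3\beta}{\lambda}\,\varepsilon^{2-D}+16\beta_1^D\int_{\beta_1\varepsilon}^{\beta_1^D(\Lambda/\Gamma)\vartheta}u^{1-D}\,du\leq C\,\Psi_D(\varepsilon)
	\end{equation*}
	for small $\varepsilon$. None of $\beta$, $\beta_1$, $\lambda$ and $\Lambda/\Gamma$ depends on the data beyond $D$.

	For part~c, suppose first that $\Phi(\bar\omega)>0$. Then Theorem~\ref{thm:exit}b applies from time zero, with $\rho=\varepsilon\|\bar\omega\|$ and $\kappa=\frac12\Gamma\Phi(\bar\omega)\|\bar\omega\|^{-D}$, and gives \eqref{eq:law}.

	Now let $D\geq3$ and let $\bar W$ be arbitrary. Write $\omega(s)$ for the solution of the limiting equation and $\omega_\varepsilon(s)$ for the rescaled flow. By Lemma~\ref{lem:normal-form} and Gr\"onwall's inequality, $\omega_\varepsilon\to\omega$ uniformly on compact subsets of $[0,s_\infty)$. Escape requires $\|\omega_\varepsilon\|=\vartheta/\varepsilon$, so $\liminf\Gamma\varepsilon^{D-2}\tau_\vartheta\geq s_\infty$.

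	If $s_\infty<\infty$, then $\|\omega(s)\|\to\infty$ as $s\uparrow s_\infty$. Euler's identity gives $(\|\omega\|^2)'=2D\Phi$, so $\Phi>0$ from some time $s_0<s_\infty$ on. After $s_0$, Euler's identity and Cauchy--Schwarz give
	\begin{equation*}
		\left(\log\frac{\Phi}{\|\omega\|^D}\right)'=\frac{\|\nabla\Phi\|^2}{\Phi}-\frac{D^2\Phi}{\|\omega\|^2}\geq0 .
	\end{equation*}
	Thus $\Phi\geq2\kappa_0\|\omega\|^D$ on $[s_0,s_\infty)$ for some $\kappa_0>0$. Fix $s$ in this interval, and apply Theorem~\ref{thm:exit}b from rescaled time $s$ with $\rho=\varepsilon\|\omega_\varepsilon(s)\|$ and $\kappa=\Gamma\kappa_0$. The threshold $\vartheta_0$ does not depend on $s$, and
	\begin{equation*}
		\limsup_{\varepsilon\downarrow0}\Gamma\varepsilon^{D-2}\tau_\vartheta\leq s+16\kappa_0^{-1}\|\omega(s)\|^{2-D}.
	\end{equation*}
	Letting $s\uparrow s_\infty$ completes the proof.
\end{proof}

The excluded case $D=\infty$ occurs, for instance, for $\tanh$ with symmetric inputs and an even target. There $f_j=0$ or $T_j=0$ for each $j$, so every $P_n$ is nonpositive. By Lemma~\ref{lem:truncation}, $F$ has every one-sided order, and Theorem~\ref{thm:exit}a shows that $\tau_\vartheta$ eventually exceeds every power of $1/\varepsilon$.

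\section{Narrow Networks}\label{sec:narrow}

In the screened regime, Theorem~\ref{thm:main} gives an upper bound only for wide networks. We now show that some such restriction is needed. A network of fixed size cannot make arbitrarily many of its low-degree Taylor terms small without making the higher ones small too. The algebraic device is the ideal generated by all Taylor coefficients, known in the theory of limit cycles as the Bautin ideal \citep{FrancoiseYomdin1997}.

Call the input \emph{nondegenerate} if no nonzero polynomial in $x$ vanishes almost surely. Every input with a density is nondegenerate. As before, $k$ is the least $j\geq1$ with $T_j\neq0$.

\begin{theorem}\label{thm:narrow}
	For every $\sigma,L,d,m$ and $N$ there is an integer $J\geq1$ with the following property. Suppose the input is nondegenerate and $J+2\leq k<\infty$. Then for every $S\ni1$ and every $\bar W$ there is $c>0$ such that
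	\begin{equation*}
		\tau_\vartheta\geq c\,\varepsilon^{-(2k-2J-2)}
	\end{equation*}
	for every small $\vartheta$ and all small $\varepsilon$. If $N=1$ and $a_1\neq0$, one may take $J=1$.
\end{theorem}
\begin{proof}
	Consider the ideal generated by the coefficients of all the $f_j$ in the ring of real polynomials in $W$. By Hilbert's basis theorem, it is generated by the coefficients of $f_1,\ldots,f_J$ for some $J$. The coefficients of $f_j$ are homogeneous of degree $j$ in $W_1$. Taking homogeneous parts, we can therefore write each coefficient of $f_j$, for $j>J$, as a combination of coefficients of the $f_i$ with $i\leq J$, with polynomial multipliers homogeneous of degree $j-i$ in $W_1$.

	Let $\mu\doteq\max_{i\leq J}\|f_i\|$, where the norms are those of the coefficient tensors, and take $n\doteq2k$. Since $\|W_1\|\leq\|w\|$, for $\|w\|\leq1$ we have
	\begin{equation*}
		\|f_j\|\leq C\|w\|^{k-J}\mu\qquad(k\leq j\leq n).
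	\end{equation*}
	By nondegeneracy, the $L^2$ norm is a norm on polynomials of degree at most $n$, so $\frac12\E\|f_{\leq n}(x)\|^2\geq c\mu^2$. As $T_j=0$ for $j<k$,
	\begin{equation*}
		P_n(w)\leq C\|w\|^{k-J}\mu-c\mu^2\leq C'\|w\|^{2(k-J)} .
	\end{equation*}
	By Lemma~\ref{lem:truncation}, $F$ has one-sided order $2(k-J)\geq4$. Theorem~\ref{thm:exit}a gives the bound.

	Finally, let $N=1$ and $a_1\neq0$. The coefficients of $f_1$ are then $a_1^{L-1}$ times the products of one entry from each layer. Every monomial in every $f_j$ contains an entry from each layer, and so is divisible by such a product. Hence $J=1$ works.
\end{proof}

Suppose $a_1a_k\neq0$. The exponent $2k-2J-2$ exceeds the wide-network exponent $k+r-3$ as soon as $k\geq2J+r$. Gaussian inputs with Hermite targets realize every $k$. So for activations such as $\tanh$ and GELU, no single width gives the law \eqref{eq:law} for all targets. At width one the law fails from every initialization when $k\geq r+2$. By Corollary~\ref{cor:examples}a this is exactly the screened range, so Theorem~\ref{thm:main}c covers every $k$ for which the law can hold at all widths.

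\section{Discussion and Conclusion}\label{sec:discussion}

\subsection{Summary of Contributions}

The length of the first plateau of a wide smooth network is set by the effective depth. This is the smallest number of small weights in any term of the network that correlates with the target. For targets with a linear correlation and $\sigma'(0)\neq0$, it is the number of small layers, as found by \citet{RawalDeWeese2026}. In general it also depends on the information exponent and on which Taylor coefficients of the activation vanish. The law persists when the network's own output dominates the signal. In that regime, width changes the exponent itself.

\subsection{Scope and Limitations}

The width is fixed before $\varepsilon$ tends to zero, and we do not estimate how large it must be in Theorem~\ref{thm:main}b. The constants in \eqref{eq:law} may depend on the width and the draw, and the admissible ranges of $\vartheta$ and $\varepsilon$ also depend on the data. For $k=1$, \citet{RawalDeWeese2026} give a more explicit window for $\vartheta$ and describe the individual layer gains, which we do not do. Under screening we determine the order of the escape time but not a limiting constant. Theorem~\ref{thm:narrow} is only a lower bound, and a narrow network may never escape. All results concern gradient flow on the squared loss, for networks without biases whose first layer is small.

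\subsection{Open Questions}

Between the fixed-width bound $2k-2J-2$ and the wide-network value $k+r-3$, the exponent as a function of $N$ is unknown. A first step would be to find the least width at which the wide-network value is attained. It is also open whether $\varepsilon^{D-2}\tau_\vartheta$ converges under screening. The natural candidate for the limit is the blow-up time of a gradient flow constrained to a singular cone. Finally, Theorem~\ref{thm:exit} does not use the structure of $W^*$, so it may help with the later plateaus of training once their one-sided orders are known.

\begin{thebibliography}{99}

\bibitem[Abbe et~al.(2023)]{Abbe2023}
E.~Abbe, E.~Boix-Adser\`a, and T.~Misiakiewicz.
SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics.
In \emph{Conference on Learning Theory}, 2023.

\bibitem[Bantzis et~al.(2025)]{Bantzis2025}
I.~Bantzis, J.~B. Simon, and A.~Jacot.
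Saddle-to-saddle dynamics in deep ReLU networks: low-rank bias in the first saddle escape.
arXiv:2505.21722, 2025.

\bibitem[Ben~Arous et~al.(2021)]{BenArous2021}
G.~Ben~Arous, R.~Gheissari, and A.~Jagannath.
Online stochastic gradient descent on non-convex losses from high-dimensional inference.
\emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Berthier et~al.(2023)]{Berthier2023}
R.~Berthier, A.~Montanari, and K.~Zhou.
Learning time-scales in two-layers neural networks.
arXiv:2303.00055, 2023.

\bibitem[Bochnak et~al.(1998)]{BCR1998}
J.~Bochnak, M.~Coste, and M.-F. Roy.
\emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[D'Acunto and Kurdyka(2006)]{DAcuntoKurdyka2006}
D.~D'Acunto and K.~Kurdyka.
Bounds for gradient trajectories and geodesic diameter of real algebraic sets.
\emph{Bulletin of the London Mathematical Society}, 38, 2006.

\bibitem[Fran\c{c}oise and Yomdin(1997)]{FrancoiseYomdin1997}
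J.-P. Fran\c{c}oise and Y.~Yomdin.
Bernstein inequalities and applications to analytic geometry and differential equations.
\emph{Journal of Functional Analysis}, 146, 1997.

\bibitem[Gupta et~al.(2021)]{Gupta2021}
C.~Gupta, S.~Balakrishnan, and A.~Ramdas.
Path length bounds for gradient descent and flow.
\emph{Journal of Machine Learning Research}, 22(68):1--63, 2021.

\bibitem[Gusev et~al.(2026)]{Gusev2026}
Y.~Gusev, E.~Golikov, and D.~Yarotsky.
The accuracy well: nonmonotone accuracy dynamics at vanishing initialization.
arXiv:2610.20439, 2026.

\bibitem[Jacot et~al.(2018)]{JacotGabrielHongler2018}
A.~Jacot, F.~Gabriel, and C.~Hongler.
Neural tangent kernel: convergence and generalization in neural networks.
In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem[Jacot et~al.(2021)]{Jacot2021}
A.~Jacot, F.~Ged, B.~\c{S}im\c{s}ek, C.~Hongler, and F.~Gabriel.
Saddle-to-saddle dynamics in deep linear networks: small initialization training, symmetry, and sparsity.
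arXiv:2106.15933, 2021.

\bibitem[Kumar and Haupt(2025)]{KumarHaupt2025}
A.~Kumar and J.~Haupt.
Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin.
\emph{Journal of Machine Learning Research}, 26, 2025. arXiv:2502.15952.

\bibitem[Kunin et~al.(2025)]{Kunin2025}
D.~Kunin, G.~L. Marchetti, F.~Chen, D.~Karkada, J.~B. Simon, M.~R. DeWeese, S.~Ganguli, and N.~Miolane.
Alternating gradient flows: a theory of feature learning in two-layer neural networks.
In \emph{Advances in Neural Information Processing Systems}, 2025. arXiv:2506.06489.

\bibitem[Kurdyka et~al.(2000)]{KMP2000}
K.~Kurdyka, T.~Mostowski, and A.~Parusi\'nski.
Proof of the gradient conjecture of R.~Thom.
\emph{Annals of Mathematics}, 152:763--792, 2000.

\bibitem[Liu et~al.(2020)]{LiuZhuBelkin2020}
C.~Liu, L.~Zhu, and M.~Belkin.
On the linearity of large non-linear models: when and why the tangent kernel is constant.
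In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem[Milnor(1968)]{Milnor1968}
J.~Milnor.
\emph{Singular Points of Complex Hypersurfaces}. Princeton University Press, 1968.

\bibitem[Rawal and DeWeese(2026)]{RawalDeWeese2026}
D.~Rawal and M.~R. DeWeese.
A theory of saddle escape in deep nonlinear networks.
arXiv:2605.01288, 2026.

\bibitem[Saxe et~al.(2014)]{Saxe2014}
A.~M. Saxe, J.~L. McClelland, and S.~Ganguli.
Exact solutions to the nonlinear dynamics of learning in deep linear neural networks.
In \emph{International Conference on Learning Representations}, 2014.

\bibitem[van~den Dries(1998)]{vdDries1998}
L.~van~den Dries.
\emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[Watanabe et~al.(2026)]{Watanabe2026}
T.~Watanabe, R.~Karakida, and J.~Teramae.
Depth improves training-time scaling for difficult tasks in deep linear networks.
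arXiv:2610.35514, 2026.

\bibitem[Yang(2020)]{Yang2020}
G.~Yang.
Tensor programs II: neural tangent kernel for any architecture.
arXiv:2006.14548, 2020.

\end{thebibliography}

\end{document}
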